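# Graph separation for cyclic quantum causal models beyond tensor factorisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-separation theorems allow conditional independences to be read from a causal graph. For quantum models with cycles, this role is played by the $p$-separation theorem of Ferradini, Gitton and Vilasini. It assumes that every edge carries its own tensor factor, and it concerns observed classical variables. We remove both restrictions. We prove that $p$-separation is sound for all finite-dimensional models with commuting mechanisms, on any directed graph, and for arbitrary sets of quantum vertices. Conversely, almost every classical model on bits witnesses all $p$-connections at once. The enlargement is strict. We give a distribution whose independences follow from the new theorem, but which no finite-dimensional model with a tensor factor per edge reproduces without fine-tuning, on any graph. This also yields a nine-qubit unitary with no exact causal decomposition into finite-dimensional channels. Finally, we show that $d$-separation is sound and complete for the models that define valid process operators, and that its soundness under added settings characterises them.

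## 1 Introduction

A causal explanation can be tested because its graph constrains the data. For acyclic graphs, the $d$-separation theorem identifies the conditional independences shared by all models on a graph. It was first proven for classical variables [GVP90], and later for quantum and more general systems [HLP14, BLO19].

Feedback and closed timelike curves call for cyclic graphs, where $d$-separation can fail [Nea00]. The alternative criterion of $\sigma$-separation applies to classical models with strong solvability properties [FM17]. Ferradini, Gitton and Vilasini [FGV25a, FGV25b] treated cycles through post-selected teleportation. They introduced $p$-separation and proved it sound and complete for their finite-dimensional classical and quantum models. Their framework has since been linked to tensor networks [FMV26], and to our knowledge their theorem remains the most general one for cyclic quantum models.

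Quantum causal models come in two kinds, which differ in how a vertex influences several children. In what we call *edge models* [HLP14, FGV25a], each child receives a separate tensor factor. In the approach of Allen et al. [ABH+17] and of Barrett, Lorenz and Oreshkov (BLO) [BLO19, BLO21], the children share one system and their mechanisms need only commute. Commutation is what the influence relations of a unitary guarantee, and it underlies recent work on logically consistent loops [WCW26].

The $p$-separation theorem covers only the first kind. One could hope to reach the second by writing each unitary as a circuit whose wires reflect its influences. Such *causal decompositions* are known in special cases [LB21]. Whether they always exist, with arbitrary channels as gates, and whether edge models lose any generality, were left open in [FGV25a, section 7 and appendix B.2]. Section 8 of that work also asks how the soundness of $d$-separation relates to the validity of a process.

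**Contributions.** We extend the $p$-separation theorem to all finite-dimensional models with commuting mechanisms and to quantum conditional independence (theorem 6). We prove that the extension cannot be obtained by translating these models into edge models (theorem 7), and deduce that exact causal decompositions into finite-dimensional channels need not exist (corollary 8). We are not aware of an earlier counterexample allowing general channels. Lastly, we characterise validity through $d$-separation (theorem 9).

The soundness proof combines a closed form of $p$-separation with the argument of [BLO19] for acyclic graphs. The passage from one witness to almost all models follows [Mee95]. The ideas behind theorem 7 are credited in section 5.

### 1.1 Structure of the paper

Section 2 presents the results through an example.

- **Framework:** Section 3 defines commuting models and their probabilities.
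- **Soundness and completeness:** Section 4 states the main theorem, and section 5 shows that its scope is strictly larger than that of [FGV25a].
- **Further results:** Section 6 treats valid process operators.

Section 7 discusses open questions. The proofs are in appendices A to C.

### 1.2 Notation

Directed graphs $G=(V,E)$ are finite and may have self-loops. The parents of $v$ form the set $\mathrm{Pa}(v)$. The set $\mathrm{An}(S)$ consists of $S$ and its ancestors, and $S$ is *ancestral* if $\mathrm{An}(S)=S$. The vertices lying on directed cycles form the set $\mathrm{Cyc}$. A *triple* consists of disjoint vertex sets $V_1,V_2,V_3$, the first two non-empty, and we write $T=V_1\cup V_2\cup V_3$.

All Hilbert spaces are finite-dimensional and have a fixed basis. The Choi operator of a map $\mathcal E$ is $\sum_{k,l}\mathcal E(|k\rangle\langle l|)\otimes|k\rangle\langle l|$. Identity factors are left implicit. With Pauli matrices $\mathsf X,\mathsf Z$, we put $\mathsf Z_\phi=\cos\phi\,\mathsf Z+\sin\phi\,\mathsf X$.

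## 2 Overview of the main results through an example

**The grid model.** Fix $0<\theta<\pi$. An unobserved source $L$ prepares two qubits in the state $(|00\rangle+|11\rangle)/\sqrt2$. There are five independent uniform *settings*: an angle $S_0\in\{0,\theta/2,\theta\}$ and a grid of four bits $S_{ij}$, with $i,j\in\{1,2\}$. There are five *outcomes* $A,R_1,R_2,C_1,C_2$, with values $\pm1$. The graph $G_\square$ has the edges
$$
L\to A,R_1,R_2,C_1,C_2,\qquad S_0\to A,\qquad S_{ij}\to R_i,C_j .
$$
The mechanisms are as follows.

1. $A$ measures $\mathsf Z_{S_0}$ on the first qubit.
2. The row $R_i$ measures $\mathsf Z_0$ on the second qubit if $S_{i1}=S_{i2}=0$, and otherwise outputs $+1$.
3. The column $C_j$ measures $\mathsf Z_\theta$ on the second qubit if $S_{1j}=S_{2j}=1$, and otherwise outputs $+1$.

Four vertices thus act on a single qubit. Their projectors for the outcome $-1$ are
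$$
\Pi_{R_i}=|00\rangle\langle00|_{S_{i1}S_{i2}}\otimes\frac{\mathbb 1-\mathsf Z_0}{2},\qquad
\Pi_{C_j}=|11\rangle\langle11|_{S_{1j}S_{2j}}\otimes\frac{\mathbb 1-\mathsf Z_\theta}{2}. \tag{1}
$$
The two row projectors commute, as do the two column projectors. A row projector and a column projector are orthogonal, because they require different values of $S_{ij}$. All the measurements can therefore be performed jointly. We denote the resulting distribution of settings and outcomes by $P_\theta$.

**Separation without tensor factors.** For a setting $S$, let $N(S)$ consist of the other settings and of the outcomes that are not children of $S$ in $G_\square$. The graph satisfies five $p$-separations with empty conditioning set,
$$
S\perp^p N(S)\qquad\text{for every setting }S. \tag{2}
$$
Theorem 6 turns $p$-separations into independences in every model of this kind, including cyclic ones.

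One might try to explain the same independences with an edge model, by encoding the second qubit into several shares and adding unobserved vertices to route them. Theorem 7 shows that this is impossible when $\cos\theta$ is transcendental, whichever graph and finite dimensions are used.

## 3 Causal modelling framework

### 3.1 Commuting models and their probabilities

The following is the definition of [BLO21] without the requirement that the process be valid.

**Definition 1 (Commuting model).** A commuting model on $G$ assigns to each vertex $v$ two Hilbert spaces $\mathcal H_v^{\rm in},\mathcal H_v^{\rm out}$ and a channel $\mathcal E_v$ from $\bigotimes_{u\in \mathrm{Pa}(v)}\mathcal H_u^{\rm out}$ to $\mathcal H_v^{\rm in}$. The Choi operators $\rho_v$ of these channels must commute pairwise. We write
$$
\sigma=\prod_{v\in V}\rho_v,\qquad \mathcal H_S=\bigotimes_{v\in S}\mathcal H_v^{\rm in}\otimes\mathcal H_v^{\rm out}.
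$$

The operator $\sigma$ is positive. Its only factor acting on $\mathcal H_v^{\rm in}$ is $\rho_v$, and
$$
\mathrm{Tr}_{\mathcal H_v^{\rm in}}\,\rho_v=\mathbb 1. \tag{3}
$$
Hence $\sigma$ is the Choi operator of a channel $\mathcal S$ from all output spaces to all input spaces.

**Definition 2 (Probabilities).** Choose at each vertex an instrument $\{\mathcal M^v_{x_v}\}$ from $\mathcal H_v^{\rm in}$ to $\mathcal H_v^{\rm out}$, with finitely many outcomes. Let $\tau^v_{x_v}$ be the transposed Choi operator of $\mathcal M^v_{x_v}$. The *weight* of $x=(x_v)_{v\in V}$ is
$$
w(x)=\mathrm{Tr}\Big[\sigma\bigotimes_v\tau^v_{x_v}\Big]\ge0 .
$$
The choice is *consistent* if $w_{\rm tot}=\sum_xw(x)>0$, and then $\Pr(x)=w(x)/w_{\rm tot}$.

This is the probability rule of [FGV25a]. Indeed, expanding in matrix elements shows that $w(x)$ is the self-cycle
$$
\mathrm{cycle}(\mathcal M)=\sum_{k,l}\langle k|\mathcal M(|k\rangle\langle l|)|l\rangle
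$$
of the map $\mathcal M=(\bigotimes_v\mathcal M^v_{x_v})\circ\mathcal S$.

A vertex $v$ is *classical* if $\mathcal H_v^{\rm in}\cong\mathcal H_v^{\rm out}$ and every $\rho_u$ is block diagonal in the fixed bases of these two spaces. It is *read out* if $\tau^v_x=|x\rangle\langle x|\otimes|x\rangle\langle x|$. We write $X_v$ for the outcome at $v$, and $X_i$ for the outcomes in $V_i$.

### 3.2 Examples of commuting models

**Edge models.** In the models of [FGV25a], each edge $e$ carries a Hilbert space $\mathcal H_e$. An unobserved vertex applies a channel from its incoming to its outgoing edges. An observed vertex measures its incoming edges and broadcasts the result. The weight of an event is the self-cycle of the tensor product of these maps. Equivalently, one breaks all cycles with post-selected teleportations and conditions on their success [FGV25a, section 4].

Every edge model is a commuting model on the same graph:

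- For unobserved $v$, take both spaces to be $\bigotimes_{u:(v,u)\in E}\mathcal H_{(v,u)}$, and use the identity as instrument.
- For observed $v$, let both spaces be spanned by the outcomes, and read the vertex out.
- The channel $\mathcal E_v$ keeps the factor $\mathcal H_{(u,v)}$ of each unobserved parent $u$, dephases each observed parent, and applies the original mechanism.

Two of the operators $\rho_v$ then overlap only on observed parents, where both are block diagonal, so they commute. The channel $\mathcal S$ is the tensor product of the original mechanisms with the observed values copied to the children, so the weights agree.

**Binary classical models.** Here each vertex is a classical bit which is read out, and $w(x)=\prod_vt_v(x_v|x_{\mathrm{Pa}(v)})$ for stochastic matrices $t_v$. The parameters $t_v(1|\cdot)$ range over a cube, which we equip with Lebesgue measure.

**BLO models.** A commuting model is *valid* if $w_{\rm tot}=1$ for every choice of instruments. The cyclic quantum causal models of [BLO21], such as the quantum switch, are of this kind.

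**Looped unitaries.** Take any unitary from all output spaces to all input spaces, and draw $u\to v$ whenever $\mathcal H_u^{\rm out}$ can signal to $\mathcal H_v^{\rm in}$. The Choi operator of the unitary is the product of its commuting marginals [BLO19, theorem 4.3]. This gives a commuting model, which need not be valid.

## 4 A graph-separation theorem for commuting models

### 4.1 Previous results: $d$-separation and $p$-separation

A path, not necessarily directed, is *blocked* by $V_3$ if it has a non-collider in $V_3$ or a collider outside $\mathrm{An}(V_3)$. We write $V_1\perp^dV_2|V_3$ if all paths from $V_1$ to $V_2$ are blocked.

**Definition 3 ($p$-separation [FGV25a]).** Let $F$ be a set of edges whose removal makes $G$ acyclic. Form $G_F$ by replacing each $(u,v)\in F$ with $u\to p\leftarrow q\to v$, where $p$ and $q$ are new vertices. Let $V_{\rm post}$ be the set of the vertices $p$. Then $V_1\perp^pV_2|V_3$ holds if $V_1\perp^dV_2|V_3\cup V_{\rm post}$ in $G_F$ for some $F$. Otherwise the triple is *$p$-connected*.

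The theorem of [FGV25a] concerns edge models in which all of $T$ is observed. It states that $X_1\perp\!\!\!\perp X_2|X_3$ holds in every consistent such model on $G$ if and only if $V_1\perp^pV_2|V_3$.

### 4.2 Soundness and completeness

Definition 3 teleports the system of a single edge, and a commuting model has no such system. We therefore restate it in terms of $G$ alone. Call a set $W\supseteq T$ *separating* if, once all edges with tail in $V_3$ are deleted, no undirected path inside $W$ joins $V_1$ to $V_2$.

**Lemma 4 (Closed form of $p$-separation).** *In every directed graph:*

1. *$V_1\perp^dV_2|V_3$ if and only if $\mathrm{An}(T)$ is separating.*
2. *$V_1\perp^pV_2|V_3$ if and only if $\mathrm{An}(T\cup\mathrm{Cyc})$ is separating.*

The first part is a known form of the moralisation criterion [LDLL90, Spi95, Dar09]. The second shows in particular that $p$-separation can be decided in linear time.

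For quantum vertices we use the notion of independence of [BLO19].

**Definition 5 (Quantum conditional independence).** Given channels at the vertices outside a set $S$, with transposed Choi operators $\tau^v$, put
$$
\sigma_S=\mathrm{Tr}_{\mathcal H_{V\setminus S}}\Big[\sigma\bigotimes_{v\notin S}\tau^v\Big].
$$
If $\sigma_T\neq0$, then $I(V_1:V_2|V_3)$ denotes the quantum conditional mutual information of the state $\sigma_T/\mathrm{Tr}\,\sigma_T$. The triple is *conditionally independent* if this vanishes.

**Theorem 6 ($p$-separation theorem for commuting models).** *Let $G$ be any directed graph.*

**(Soundness)** *Suppose $V_1\perp^pV_2|V_3$. For every commuting model on $G$ and all channels outside $T$:*

1. *$\sigma_T=\alpha\beta$ for commuting positive operators $\alpha$ on $\mathcal H_{V_1\cup V_3}$ and $\beta$ on $\mathcal H_{V_2\cup V_3}$.*
2. *If $\sigma_T\ne0$, then $I(V_1:V_2|V_3)=0$.*
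3. *If the vertices of $V_3$ are classical and read out, then $X_1\perp\!\!\!\perp X_2|X_3$ for every consistent choice of instruments on $V_1\cup V_2$.*

**(Completeness)** *In almost every binary classical model on $G$, all $p$-connected triples simultaneously satisfy $X_1\not\perp\!\!\!\perp X_2|X_3$ and $I(V_1:V_2|V_3)>0$.*

The proofs of lemma 4 and theorem 6 are in appendix A. Binary classical models are edge models, and edge models are commuting models, so the theorem of [FGV25a] is a special case.

## 5 Commuting models with no faithful edge model

The statement about observed variables in theorem 6 would follow from [FGV25a] if every commuting model could be simulated by an edge model on a graph with the same $p$-separations. The grid model rules this out.

**Theorem 7 (Strictness).** *Let $\cos\theta$ be transcendental, for example $\theta=1$. Let $G'$ be any directed graph, cyclic or not, that contains the settings and outcomes of section 2 and satisfies the five $p$-separations (2). Then no consistent edge model on $G'$ in which these ten vertices are observed has marginal distribution $P_\theta$ on them.*

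The projectors (1) also define a unitary on nine qubits, namely the measured qubit, the four qubits $S_{ij}$, and a target qubit for each $O\in\{R_1,R_2,C_1,C_2\}$:
$$
U_\theta=\prod_O\big(\Pi_O\otimes\mathsf X_O+(\mathbb 1-\Pi_O)\otimes\mathbb 1_O\big).
$$

**Corollary 8 (A unitary without a causal decomposition).** *Let $\cos\theta$ be transcendental. Consider any acyclic circuit of finite-dimensional channels that implements $U_\theta$ exactly, with entangled ancillas and discarding allowed. It contains a directed path from some input $S_{ij}$ to an output to which $S_{ij}$ cannot signal.*

Both results are proven in appendix B, in three steps.

1. The separations (2) force any edge model into a form with one system per cell of the grid.
2. A self-test in the style of [MY04] finds a qubit encoded in these systems, with $\mathsf Z_0$ readable from each row and $\mathsf Z_\theta$ from each column.
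3. Such an encoding forces $\cos\theta$ to be algebraic.

The last step is close to questions about exact attacks on position verification [OCCG20]. The idea that a measurement result available to two separate parties cannot be deformed in finite dimension appears in the work of Miller and Alnawakhtha [MA24], and is akin to the Eastin–Knill theorem [EK09]. Our use of one bit for each conflicting pair of vertices is inspired by summoning protocols [HM16].

**Fine-tuning.** Run the grid model alongside an independent binary model on $G_\square$ given by the completeness part of theorem 6. The conditional independences of the ten combined variables are then exactly those implied by $G_\square$. The proof of theorem 7 still applies, by fixing the added components of the settings and ignoring those of the outcomes. This distribution therefore has a commuting model without fine-tuning, while all its edge models are fine-tuned. Wood and Spekkens [WS15] proved the analogous failure of classical models for Bell correlations.

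**Faithful mappings.** In [FGV25a], a faithful mapping is one that, among other things, creates no new directed paths. For an acyclic target in which the settings remain parentless, this implies (2). For cyclic targets, a loop can also create correlations by post-selection, which is why theorem 7 is phrased through $p$-separation.

**Exactness.** Theorem 7 holds for all but countably many $\theta$, but it does not exclude approximate simulation. Suppose $\cos^2(\theta/2)=k/d$ is rational. As in the Bacon–Shor code [Bac06], encode $|a\rangle$, for $a\in\mathbb Z_d$, as the uniform superposition of the $2\times2$ arrays over $\mathbb Z_d$ whose rows both sum to $a$.

Each row can test whether $a\in\{0,\dots,k-1\}$. Shifting both entries of a column shifts $a$, so each column can test for the shift-invariant state $|+\rangle$. On the plane spanned by $|+\rangle$ and $\sum_{a<k}|a\rangle$, these tests act as $\mathsf Z_0$ and $\mathsf Z_\theta$. Routing entry $(i,j)$ according to $S_{ij}$ gives an edge model for $P_\theta$ that satisfies (2), and these angles are dense.

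## 6 Links between $d$-separation and validity of process operators

Two parentless vertices that feed the same loop are $d$-separated but $p$-connected. We now determine when the additional $d$-separations can be trusted.

To *add a setting* at $v$ means to add a parentless classical vertex whose only child is $v$, and whose value is copied into a new tensor factor of $\mathcal H_v^{\rm in}$. The instrument at $v$ can then depend on this value. We say that $d$-separation is *sound* for a model if conclusions 1 to 3 of theorem 6 hold for every $d$-separated triple.

**Theorem 9 ($d$-separation theorem for valid models).** *Let $G$ be any directed graph.*

**(Soundness and its converse)** *A commuting model on $G$ is valid if and only if $d$-separation is sound for it and for every model obtained from it by adding settings.*

**(Completeness)** *If a triple is not $d$-separated, then some valid binary classical model on $G$ has $X_1\not\perp\!\!\!\perp X_2|X_3$.*

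The proof is in appendix C. In particular, the acyclic $d$-separation theorem of [BLO19] extends to all cyclic models of [BLO21], including those with indefinite causal order.

## 7 Discussion and outlook

The tensor factor assumption of [FGV25a] excludes some distributions, but it is not needed for $p$-separation. Several questions remain.

- **A robust gap.** The distribution $P_\theta$ is a limit of distributions of edge models satisfying (2). We do not know whether some commuting model stays at positive distance from all edge models with the same separations.
- **Infinite dimensions.** Our results retain finite dimensionality, the other assumption of [FGV25a]. Removing it requires a probability rule for loops whose self-cycle does not converge.
- **Simultaneous witnesses.** Theorem 9 gives one valid model for each $d$-connection. It would be useful for causal discovery to know on which graphs a single valid model witnesses them all. The corresponding question for signalling relations is settled in [WCW26].

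## References

[ABH+17] J.-M. A. Allen, J. Barrett, D. C. Horsman, C. M. Lee, R. W. Spekkens. Quantum common causes and quantum causal models. Phys. Rev. X 7, 031021 (2017).

[Bac06] D. Bacon. Operator quantum error-correcting subsystems for self-correcting quantum memories. Phys. Rev. A 73, 012340 (2006).

[BLO19] J. Barrett, R. Lorenz, O. Oreshkov. Quantum causal models. arXiv:1906.10726.

[BLO21] J. Barrett, R. Lorenz, O. Oreshkov. Cyclic quantum causal models. Nat. Commun. 12, 885 (2021).

[Dar09] A. Darwiche. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press (2009).

[EK09] B. Eastin, E. Knill. Restrictions on transversal encoded quantum gate sets. Phys. Rev. Lett. 102, 110502 (2009).

[FGV25a] C. Ferradini, V. Gitton, V. Vilasini. Cyclic quantum causal modelling with a graph separation theorem. arXiv:2502.04168.

[FGV25b] C. Ferradini, V. Gitton, V. Vilasini. Cyclic functional causal models beyond unique solvability with a graph separation theorem. arXiv:2502.04171.

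[FM17] P. Forré, J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.

[FMV26] C. Ferradini, G. Mazzola, V. Vilasini. Emergent causal order and time direction: bridging causal models and tensor networks. arXiv:2603.12283.

[GVP90] D. Geiger, T. Verma, J. Pearl. Identifying independence in Bayesian networks. Networks 20, 507 (1990).

[HJPW04] P. Hayden, R. Jozsa, D. Petz, A. Winter. Structure of states which satisfy strong subadditivity of quantum entropy with equality. Commun. Math. Phys. 246, 359 (2004).

[HLP14] J. Henson, R. Lal, M. F. Pusey. Theory-independent limits on correlations from generalized Bayesian networks. New J. Phys. 16, 113043 (2014).

[HM16] P. Hayden, A. May. Summoning information in spacetime, or where and when can a qubit be? J. Phys. A 49, 175304 (2016).

[Lan02] S. Lang. *Algebra*, revised third edition. Springer (2002).

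[LB21] R. Lorenz, J. Barrett. Causal and compositional structure of unitary transformations. Quantum 5, 511 (2021).

[LDLL90] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, H.-G. Leimer. Independence properties of directed Markov fields. Networks 20, 491 (1990).

[MA24] C. A. Miller, Y. Alnawakhtha. Perfect cheating is impossible for single-qubit position verification. arXiv:2406.20022.

[Mee95] C. Meek. Strong completeness and faithfulness in Bayesian networks. Proc. UAI (1995).

[MY04] D. Mayers, A. Yao. Self testing quantum apparatus. Quantum Inf. Comput. 4, 273 (2004).

[Nea00] R. M. Neal. On deducing conditional independence from d-separation in causal graphs with feedback. J. Artif. Intell. Res. 12, 87 (2000).

[OCCG20] A. Olivo, U. Chabaud, A. Chailloux, F. Grosshans. Breaking simple quantum position verification protocols with little entanglement. arXiv:2007.15808.

[Spi95] P. Spirtes. Directed cyclic graphical representations of feedback models. Proc. UAI (1995).

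[WCW26] P. Wang, Y. Chen, Z. Wang. Local resolution of cyclic causality across classical processes and quantum causal models. arXiv:2612.41904.

[WS15] C. J. Wood, R. W. Spekkens. The lesson of causal discovery algorithms for quantum correlations. New J. Phys. 17, 033002 (2015).

## A Proofs of section 4

### A.1 Proof of lemma 4

**Part 1.** The moral graph of $\mathrm{An}(T)$ joins two of its vertices if they are adjacent or have a common child in $\mathrm{An}(T)$. The moralisation criterion states that $V_1\perp^dV_2|V_3$ if and only if every path from $V_1$ to $V_2$ in this graph meets $V_3$. It is proven in [LDLL90] for acyclic graphs and in [Spi95] for cyclic ones. Self-loops affect neither condition.

A moral path avoiding $V_3$ expands to a walk in $\mathrm{An}(T)$ whose edges have their tails outside $V_3$. Conversely, on a path of such edges, each vertex of $V_3$ lies between two of its parents, and these are outside $V_3$. Skipping the vertices of $V_3$ gives a moral path avoiding $V_3$.

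**Part 2.** Fix $F$, and let $W_F$ be the smallest ancestral set of $G$ containing $T$ and the tails of the edges in $F$. In $G_F$, the set $\mathrm{An}(T\cup V_{\rm post})$ consists of $W_F$ and all the new vertices. This is because a directed path of $G$ survives in $G_F$ up to its first edge in $F$, where it can continue to $V_{\rm post}$.

Apply part 1 to $G_F$ with conditioning set $V_3\cup V_{\rm post}$. The path $u\to p\leftarrow q\to v$ is fully available precisely when $u\notin V_3$ and $v\in W_F$. This is also the condition for the edge $(u,v)$ to be available inside $W_F$ in $G$. Hence $d$-separation holds in $G_F$ if and only if $W_F$ is separating in $G$.

Every directed cycle has an edge in $F$, so $W_F\supseteq\mathrm{An}(T\cup\mathrm{Cyc})$. Equality holds when $F$ consists of all edges on directed cycles. A subset of a separating set that contains $T$ is separating, and the claim follows. ∎

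### A.2 Soundness

**Lemma 10.** *If $W$ is ancestral and contains $\mathrm{Cyc}$, then for all channels outside $W$,*
$$
\sigma_W=\prod_{v\in W}\rho_v. \tag{4}
$$

*Proof.* The vertices outside $W$ induce an acyclic graph and have no children in $W$. If $W\neq V$, there is thus a childless vertex $v\notin W$. No factor of $\sigma$ acts on $\mathcal H_v^{\rm out}$, and $\mathrm{Tr}_{\mathcal H_v^{\rm out}}\tau^v=\mathbb 1$. Contracting with $\tau^v$ therefore amounts to tracing out $\mathcal H_v^{\rm in}$, which removes $\rho_v$ by (3). Delete $v$ and repeat. ∎

**Lemma 11.** *If $W\supseteq T$ is ancestral, is separating and satisfies (4), then conclusions 1 to 3 of theorem 6 hold.*

*Proof.* As $W$ is separating, it has a partition $W_1\sqcup W_2$ with $V_i\subseteq W_i$ such that every edge between the parts has its tail in $V_3$. Put
$$
\alpha_0=\prod_{v\in W_1}\rho_v,\qquad\beta_0=\prod_{v\in W_2}\rho_v,\qquad Y_i=W_i\setminus T.
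$$
The two operators are positive and commute. Since $W$ is ancestral, all parents of $W_i$ lie in $W_i\cup V_3$. So $\alpha_0$ acts on $\mathcal H_{Y_1\cup V_1\cup V_3}$ and $\beta_0$ acts on $\mathcal H_{Y_2\cup V_2\cup V_3}$.

With $\tau_i=\bigotimes_{v\in Y_i}\tau^v$, define the positive operators
$$
\alpha=\mathrm{Tr}_{\mathcal H_{Y_1}}\big[\tau_1^{1/2}\alpha_0\tau_1^{1/2}\big],\qquad
\beta=\mathrm{Tr}_{\mathcal H_{Y_2}}\big[\tau_2^{1/2}\beta_0\tau_2^{1/2}\big].
$$
Contracting $\sigma_W=\alpha_0\beta_0=\beta_0\alpha_0$ with $\tau_1\otimes\tau_2$ gives $\sigma_T=\alpha\beta=\beta\alpha$. This is conclusion 1.

Expand $\alpha$ and $\beta$ in Hermitian operator bases of $\mathcal H_{V_1}$ and $\mathcal H_{V_2}$, respectively. The coefficients are Hermitian operators on $\mathcal H_{V_3}$, and those of $\alpha$ commute with those of $\beta$. The unital $*$-algebra generated by the former gives a decomposition $\mathcal H_{V_3}=\bigoplus_k\mathcal K_k\otimes\mathcal K'_k$, with the algebra acting on the factors $\mathcal K_k$ and its commutant on the factors $\mathcal K'_k$. Thus
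$$
\sigma_T=\bigoplus_k\alpha_k\otimes\beta_k,
$$
with $\alpha_k\geq0$ on $\mathcal H_{V_1}\otimes\mathcal K_k$ and $\beta_k\ge0$ on $\mathcal K'_k\otimes\mathcal H_{V_2}$. States of this form have zero conditional mutual information [HJPW04], which is conclusion 2.

Finally, let $V_3$ be classical. Then $\sigma_T$ is block diagonal in the fixed basis of $\mathcal H_{V_3}$, and $I(V_1:V_2|V_3)$ is the average mutual information of the normalised blocks. If it vanishes, each block is a tensor product across $V_1$ and $V_2$. Reading out $x_3$ selects one block, so the marginal weight has the form $f(x_1,x_3)g(x_2,x_3)$. This is conclusion 3. ∎

Soundness follows from lemmas 4, 10 and 11 with $W=\mathrm{An}(T\cup\mathrm{Cyc})$.

### A.3 Completeness

**Lemma 12.** *Let $W$ be $\mathrm{An}(T\cup\mathrm{Cyc})$ or $\mathrm{An}(T)$, and suppose that $W$ is not separating. There are $a\in V_1$, $b\in V_2$ and a binary classical model in which the event $X_3=0$ has positive weight and, given this event, $X_a=X_b$ is a uniform bit. If $W=\mathrm{An}(T)$, the edges on which the mechanisms depend can be chosen to contain no directed cycle.*

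*Proof.* Every $v\in W\setminus T$ has a child $\pi(v)\in W$. If $W=\mathrm{An}(T)$, choose $\pi(v)$ on a shortest directed path to $T$. The *orbit* of $v$ is the sequence $v,\pi(v),\pi^2(v),\dots$, stopped if it reaches $T$.

The edges $(v,\pi(v))$ divide $W$ into connected components, which we call *basins*. A basin is of one of two types:

- It contains exactly one vertex of $T$, its *root*, at which all its orbits end.
- It avoids $T$, and all its orbits run into the same directed cycle.

Since $W$ is not separating, there are basins $B_0,\dots,B_k$, with $B_0$ rooted at some $a\in V_1$ and $B_k$ at some $b\in V_2$, such that $B_{j-1}$ and $B_j$ are joined by an edge $e_j$ with tail outside $V_3$. Take a shortest such sequence. Its basins are distinct, and each inner one has a cycle or a root in $V_3$. Add formal edges $e_0$ and $e_{k+1}$ leaving $a$ and $b$, and let $z_j$ be the value at the tail of $e_j$.

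All vertices outside these basins output $0$. In $B_j$ we choose mechanisms that depend only on the edges $(v,\pi(v))$ and on $e_j,e_{j+1}$, and that have the following property. For fixed $z_j,z_{j+1}$, sum $\prod_{v\in B_j}t_v$ over the values on $B_j$ that agree with these two bits and vanish on $V_3$. The result is $c_j\delta_{z_j,z_{j+1}}$ for a constant $c_j>0$.

Name the two edges $e,e'$, and their endpoints in $B_j$ $u,u'$.

*Case 1: for one of the two namings, $e$ leaves $B_j$ and $u$ lies on the orbit of $u'$.* This includes $B_0$ and $B_k$. Let $u'$ copy the bit on $e'$ if $e'$ enters $B_j$, and toss a fair coin otherwise. Copy this bit along the orbit until it first reaches $u$, and let all other vertices output $0$. The vertex $u$ is not in $V_3$, and the earlier vertices of the orbit are not in $T$. So a root in $V_3$ outputs $0$, and the property holds.

*Case 2: otherwise.* An endpoint at which $e$ or $e'$ leaves $B_j$ tosses a fair coin. Such an endpoint is not on the orbit of the other one. In particular, it is neither the root nor on the cycle. Every other vertex outputs the parity of the bits it receives along the edges $(v,\pi(v))$, $e$ and $e'$. Both $z_j$ and $z_{j+1}$ then reach the root or the cycle.

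A root lies in $V_3$ and outputs $z_j\oplus z_{j+1}$, which must vanish. Around a cycle, the parity equations have two solutions if $z_j=z_{j+1}$ and none otherwise. The property holds in both situations.

Multiplying over $j$ and summing over $z_1,\dots,z_k$ shows that the weight of $(x_a,x_b,x_3=0)$ is a positive multiple of $\delta_{x_a,x_b}$. If $W=\mathrm{An}(T)$, all basins are trees, and the edges used form a forest. ∎

Now fix a $p$-connected triple. By lemma 4, lemma 12 applies and provides $a,b$. Let $w_{yz}$ be the weight of $(x_a,x_b,x_3)=(y,z,0)$. The expression $w_{00}w_{11}-w_{01}w_{10}$ is a polynomial in the parameters of a binary classical model, and by lemma 12 it is not identically zero. Its zero set therefore has measure zero.

Outside this set the model is consistent and $X_1\not\perp\!\!\!\perp X_2|X_3$. The last paragraph of the proof of lemma 11 then gives $I(V_1:V_2|V_3)>0$. There are finitely many triples, which completes the proof of theorem 6. ∎

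## B Proofs of section 5

### B.1 Reduction to one system per cell

**Lemma 13.** *Suppose that an edge model on a graph satisfying (2) reproduces $P_\theta$. Then there are a unit vector $\Psi$ in a finite-dimensional space $\mathcal H_0\otimes\bigotimes_{i,j}\mathcal H_{ij}$, and Hermitian contractions $\hat A_\phi$ on $\mathcal H_0$, $\hat R_i$ on $\mathcal H_{i1}\otimes\mathcal H_{i2}$ and $\hat C_j$ on $\mathcal H_{1j}\otimes\mathcal H_{2j}$, such that for $\phi\in\{0,\theta/2,\theta\}$,*
$$
\langle\Psi|\hat A_\phi\hat R_i|\Psi\rangle=\cos\phi,\qquad
\langle\Psi|\hat A_\phi\hat C_j|\Psi\rangle=\cos(\theta-\phi). \tag{5}
$$

*Proof.* Give each of the five outcome vertices a new childless child that copies its value, and regard these copies as the outcomes. By lemma 4, the separations (2) persist. Sum over the values of all observed vertices other than the settings and these copies.

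**Step 1: isolating the settings.** Let $U$ be the smallest ancestral set containing the settings and $\mathrm{Cyc}$. It contains no outcome. For a setting $S$, let $U_S$ be its undirected connected component inside $U$.

The set $\mathrm{An}(\{S\}\cup N(S)\cup\mathrm{Cyc})$ contains $U$. By (2) and lemma 4, it contains no path from $S$ to $N(S)$. Hence $U_S$ contains no other setting, and no directed path leads from $U_S$ to an outcome in $N(S)$.

**Step 2: removing the loops.** Compute the probabilities by teleporting the edges on directed cycles, all of which lie in $U$. No edge enters a component of $U$. After post-selection, each component therefore produces a subnormalised state on its outgoing edges, which depends only on the value of its own setting, if it has one.

The rest of the graph is an acyclic trace-preserving circuit acting on the tensor product of these states. Every choice of settings has positive probability, so the states are non-zero, and conditioning on the settings normalises each of them. We may discard the vertices outside $U$ that have no directed path to an outcome, keeping the outcomes themselves, and trace out their incoming edges.

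**Step 3: merging vertices.** Label each outcome by the set of settings that are its parents in $G_\square$. Label every other vertex by the set of settings $S$ such that it lies in $U_S$ or descends from $U_S$. By step 1, labels can only grow along edges, and each label is one of
$$
\emptyset,\qquad\{S_0\},\qquad\{S_{ij}\},\qquad\{S_{i1},S_{i2}\},\qquad\{S_{1j},S_{2j}\}.
$$
The vertices of $U_S$ have label $\{S\}$. Merging vertices with equal labels gives an acyclic circuit with the following parts.

- The part $\emptyset$ prepares a state that does not depend on the settings.
- The part $\{S_0\}$ measures a subsystem $\mathcal H_0$ of that state, in a way depending on $S_0$, and outputs $A$.
- The part $\{S_{ij}\}$ receives a subsystem $\mathcal H_{ij}$. It applies a channel depending on $S_{ij}$, with one output for row $i$ and one for column $j$.
- Each row part and each column part measures the systems it receives and outputs $R_i$ or $C_j$.

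A wire leading directly from the part $\emptyset$ to a row or column can be routed through one of its two cells. We purify the state by enlarging $\mathcal H_0$, and call the result $\Psi$.

Let $\hat A_\phi$ be the POVM element for $A=+1$ minus that for $A=-1$, when $S_0=\phi$. Define $\hat R_i$ in the same way from the measurement on $\mathcal H_{i1}\otimes\mathcal H_{i2}$ that produces $R_i$ when $S_{i1}=S_{i2}=0$. Define $\hat C_j$ using $S_{1j}=S_{2j}=1$.

In the grid model, $\mathsf Z_\phi\otimes\mathsf Z_{\phi'}$ has expectation $\cos(\phi-\phi')$. Since the edge model reproduces $P_\theta$, we obtain (5). ∎

### B.2 Finding an encoded qubit

**Lemma 14.** *If (5) holds, there is an isometry $J:\mathbb C^2\to\bigotimes_{i,j}\mathcal H_{ij}$ such that*
$$
\hat R_1J=\hat R_2J=J\mathsf Z_0,\qquad \hat C_1J=\hat C_2J=J\mathsf Z_\theta. \tag{6}
$$

*Proof.* For $\phi=0$ and $\phi=\theta$, equation (5) gives equality in the Cauchy–Schwarz inequality. So $\hat R_i\Psi=\hat A_0\Psi$ and $\hat C_j\Psi=\hat A_\theta\Psi$, and these are unit vectors. It follows that
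$$
\langle\hat R_1\Psi,\hat C_1\Psi\rangle=\langle\hat A_0\Psi,\hat C_1\Psi\rangle=\cos\theta .
$$
Put $\hat D=(\hat R_1+\hat C_1)/(2\cos(\theta/2))$. Then $\hat D\Psi$ is a unit vector, and (5) gives $\langle\hat A_{\theta/2}\Psi,\hat D\Psi\rangle=1$. Thus $\hat D\Psi=\hat A_{\theta/2}\Psi$.

Each $\hat A_\phi$ is a Hermitian contraction with $\|\hat A_\phi\Psi\|=1$, so $\hat A_\phi^2\Psi=\Psi$. Consider the non-zero subspace
$$
\mathcal K=\{(\langle h|\otimes\mathbb 1)\Psi: h\in\mathcal H_0\}\subseteq\textstyle\bigotimes_{i,j}\mathcal H_{ij}.
$$
Each $B\in\{\hat R_i,\hat C_j,\hat D\}$ satisfies $B\Psi=\hat A_\phi\Psi$ for some $\phi$. Hence $B$ preserves $\mathcal K$. Moreover $B^2\Psi=\hat A_\phi^2\Psi=\Psi$, so $B^2=\mathbb 1$ on $\mathcal K$.

The two rows have the same restriction $R$ to $\mathcal K$, and the two columns have the same restriction $C$. The relation $\hat D^2=\mathbb 1$ on $\mathcal K$ becomes $RC+CR=2\cos\theta\,\mathbb 1$. Therefore $Q=(C-\cos\theta\,R)/\sin\theta$ is a Hermitian involution that anticommutes with $R$.

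As $Q$ exchanges the eigenspaces of $R$, there is a unit vector $\psi\in\mathcal K$ with $R\psi=\psi$. Set $J|0\rangle=\psi$ and $J|1\rangle=Q\psi$. Then $J$ is an isometry with $RJ=J\mathsf Z$ and $QJ=J\mathsf X$, which gives (6). ∎

### B.3 Rigidity of the angle

**Lemma 15.** *If (6) holds for Hermitian operators $\hat R_i$ on the rows and $\hat C_j$ on the columns, then $\cos\theta$ is algebraic.*

*Proof.* Suppose that $c=\cos\theta$ is transcendental. In characteristic zero, a derivation of a field extends to every extension field [Lan02, chapter VIII, §5]. Extending $d/dc$ from $\mathbb Q(c)$ gives an additive map $\partial:\mathbb C\to\mathbb C$ with
$$
\partial(yz)=(\partial y)z+y\,\partial z,\qquad \partial c=1 .
$$
Apply $\partial$ to matrices entrywise, using a product basis of $\bigotimes_{i,j}\mathcal H_{ij}$. All sums are finite, so $\partial$ obeys the product rule for matrices and commutes with the trace. Also $\partial(M\otimes\mathbb 1)=(\partial M)\otimes\mathbb 1$. Put $K=J^\dagger\partial J$.

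Let $(M_1,M_2,Y)$ be either $(\hat R_1,\hat R_2,\mathsf Z_0)$ or $(\hat C_1,\hat C_2,\mathsf Z_\theta)$. Then $M_kJ=JY$ and $J^\dagger M_k=YJ^\dagger$ for $k=1,2$. Apply $\partial$ to $M_1J=JY$ and multiply by $J^\dagger$ on the left. This gives
$$
\Delta:=J^\dagger(\partial M_1)J=\partial Y+[K,Y].
$$
The operators $\partial M_1$ and $M_2$ act on disjoint tensor factors, so
$$
\Delta Y=J^\dagger(\partial M_1)M_2J=J^\dagger M_2(\partial M_1)J=Y\Delta .
$$
On the other hand, $Y^2=\mathbb 1$ implies that both $\partial Y$ and $[K,Y]$ anticommute with $Y$. Thus $\Delta Y=-Y\Delta$ as well, and $\Delta=0$.

We have shown that $\partial Y=[Y,K]$ for both $Y=\mathsf Z_0$ and $Y=\mathsf Z_\theta$, with the same $K$. By the product rule, $\partial(\mathsf Z_0\mathsf Z_\theta)=[\mathsf Z_0\mathsf Z_\theta,K]$. The right side has trace $0$, while the left side has trace $\partial(2c)=2$. This is a contradiction. ∎

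Lemmas 13, 14 and 15 together prove theorem 7. The number $\cos 1$ is transcendental by the Lindemann–Weierstrass theorem.

### B.4 Proof of corollary 8

The four factors of $U_\theta$ commute, and only one of them acts on the target $O$. For an operator $M$ on that target, $U_\theta^\dagger MU_\theta$ therefore acts only on the target and on the qubits appearing in $\Pi_O$. So $S_{ij}$ cannot signal to the targets of the other row and the other column.

Suppose a circuit implements $U_\theta$ with no directed path from any $S_{ij}$ to those two targets. Feed it uniform bits $S_{ij}$, targets in the state $|0\rangle$, and the second qubit of the source $L$. Measure $\mathsf Z$ on each target, discard the other outputs, and obtain $A$ as in section 2.

After merging parallel wires, this is an acyclic edge model with distribution $P_\theta$. Each setting $S$ is parentless and has no directed path to $N(S)$. It is thus isolated in $\mathrm{An}(\{S\}\cup N(S))$, and (2) holds by lemma 4. This contradicts theorem 7. ∎

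## C Proofs of section 6

**Valid models obey $d$-separation.** We show that a valid model satisfies (4) for every ancestral set $W$, whether or not it contains $\mathrm{Cyc}$. We test against product preparations, as is also done in [WCW26]. Put
$$
\zeta=\mathrm{Tr}_{\mathcal H_{V\setminus W}}\Big[\prod_{v\notin W}\rho_v\;\bigotimes_{v\notin W}\tau^v\Big].
$$
This operator acts only on the output spaces of $W$. Since $W$ is ancestral, its mechanisms do not act on $\mathcal H_{V\setminus W}$, and so $\sigma_W=\big(\prod_{v\in W}\rho_v\big)\zeta$.

At each $v\in W$, discard the input and prepare a state $\omega_v$, so that $\tau^v=\mathbb 1\otimes\omega_v^{\mathsf T}$. By (3), tracing out the input spaces removes all $\rho_v$ with $v\in W$. Validity then gives
$$
1=w_{\rm tot}=\mathrm{Tr}\Big[\zeta\bigotimes_{v\in W}\omega_v^{\mathsf T}\Big].
$$
Product states span all operators, so $\zeta=\mathbb 1$ and (4) holds. Soundness of $d$-separation follows from lemmas 4 and 11 with $W=\mathrm{An}(T)$.

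Adding a setting at $v$ preserves validity. Once its value is summed over, the setting supplies a fixed independent state on the new factor of $\mathcal H_v^{\rm in}$, and this state can be absorbed into the channel at $v$. So $d$-separation is sound for all models obtained by adding settings as well.

**The converse.** Suppose that the model is not valid. Then $w_{\rm tot}\neq1$ for some choice of channels. By (3), we have $w_{\rm tot}=1$ if every vertex discards its input and prepares a state.

Pass from one of these choices to the other, one vertex at a time. At some step, changing the channel at a single vertex $v$ from $\mathcal M_0$ to $\mathcal M_1$ changes $w_{\rm tot}$ from $w_0$ to $w_1\neq w_0$, where $w_0,w_1\ge0$.

Add two uniform binary settings at $v$, read out their values $y,z$, and apply $\mathcal M_{y\oplus z}$ at $v$. This choice is consistent, and $\Pr(y,z)$ is proportional to $w_{y\oplus z}$. Since $w_0^2\neq w_1^2$, the two settings are correlated. They are parentless and hence $d$-separated by the empty set, so $d$-separation is not sound.

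**Completeness.** If the triple is not $d$-separated, then $\mathrm{An}(T)$ is not separating. Lemma 12 gives a binary classical model with $X_1\not\perp\!\!\!\perp X_2|X_3$ whose mechanisms depend only on the edges of an acyclic subgraph. Lemma 10, applied to that subgraph with $W=\emptyset$, shows that $w_{\rm tot}=1$ for all channels. The model is therefore valid, which completes the proof of theorem 9. ∎
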